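\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{maintheorem}{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\vocab}[1]{\textbf{#1}}

\begin{document}
\title[Weighted Pascal Matrices and Commuting Band Matrices]
{Weighted Pascal Matrices, Commuting Band Matrices and a Linear Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We rescale the rows and columns of Pascal's triangle by two arbitrary positive sequences and consider the $N\times N$ sections of the resulting Gram matrix. For two explicit families of weights, of Pascal type and of Meixner type, every section commutes with a Jacobi matrix. For all other weights we prove that, for infinitely many $N$, every nonscalar commuting matrix has bandwidth greater than $N/50$. If these other weights are hypergeometric, the bound holds for all large $N$. For the nonexceptional members of a three-parameter family, among them the Delannoy matrix, the bandwidth is at least $(N-1)/3$ for every $N\geq 2$. All of these matrices come from bispectral functions with isomorphic Fourier algebras.
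\end{abstract}
\maketitle

\section{Introduction}
Since the work of Slepian and Pollak \cite{SP}, a standard way to study an integral operator or a full matrix has been to find a differential operator or a narrow band matrix that commutes with it. Casper and Zurri\'an \cite{CZ} found such a matrix for the symmetric Pascal matrix $\big[\binom{j+k}{j}\big]$: each finite section commutes with a Jacobi matrix. They deduced this from the bispectrality of $\psi(x,y)=\binom{x}{y}$, using the Fourier algebras of \cite{CY}.

Bispectrality is unaffected by rescaling. For any positive sequences $u=(u_n)_{n\geq0}$ and $v=(v_n)_{n\geq 0}$, the function $\sqrt{v_y/u_x}\,\binom xy$ is bispectral, and its Fourier algebras are conjugate to those of $\psi$ by diagonal matrices. Its Gram matrix is the \vocab{weighted Pascal matrix}
\begin{equation}\label{T}
T_{jk}=\frac{1}{\sqrt{u_ju_k}}\sum_{i\geq0}v_i\binom ji\binom ki ,\qquad j,k\geq 0.
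\end{equation}
In this paper we determine for which weights the theorem of \cite{CZ} persists, even if the commuting matrix is allowed a bandwidth growing with the size.

Let $T_N$ be the upper left $N\times N$ block of $T$. For $N\geq2$, let $w(N)$ be the least bandwidth of a nonscalar complex matrix commuting with $T_N$. A special role is played by the weights
\begin{equation}\label{family}
u_n=u_0\frac{R^n\,n!}{(\beta)_n},\qquad v_n=v_0\frac{S^n\,n!}{(\beta)_n},\qquad R,S,\beta>0 .
\end{equation}
We call $(u,v)$ \vocab{exceptional} if it has the form \eqref{family} with
\[
R=S=1\quad\text{(Pascal type)}\qquad\text{or}\qquad R+S=1\quad\text{(Meixner type)}.
\]

\begin{maintheorem}
Let $u$ and $v$ be positive sequences. If $(u,v)$ is exceptional, then every $T_N$ commutes with a Jacobi matrix. If $(u,v)$ is not exceptional, then the following hold.
\begin{enumerate}
\item[(a)] We have $w(N)>N/50$ for infinitely many $N$.
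\item[(b)] If $u_{n+1}/u_n$ and $v_{n+1}/v_n$ agree with rational functions of $n$ for large $n$, then $w(N)>N/50$ for all sufficiently large $N$.
\item[(c)] If $(u,v)$ has the form \eqref{family}, then $w(N)\geq (N-1)/3$ for all $N\geq2$.
\end{enumerate}
\end{maintheorem}

In particular $w(N)=o(N)$ forces $w(N)=1$ for all $N$, so allowing five diagonals, or any sublinear number, gives no further examples. Since $w(N)\leq N-1$, the linear order of the bounds is optimal. We do not claim that the constants $1/50$ and $1/3$ are optimal, and we do not know whether (a) holds for all large $N$.

For $\beta=1$ the answer is geometric. In that case $T_N$ compares the $L^2$ norms of polynomials of degree less than $N$ on the circles $|z|^2=R$ and $|z-1|^2=S$. The weights are exceptional exactly when the circles are orthogonal or each passes through the center of the other. The matrix of Delannoy numbers, which has $R=1$ and $S=2$, satisfies neither condition.

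The new content of the Main Theorem lies in (a)--(c), since the positive statement is close to earlier work. The Pascal type with $\beta=1$ is the theorem of \cite{CZ}. Casper \cite{C} rewrote its Jacobi matrix as a third-order differential operator acting on generating functions, and our operator \eqref{JP} is a one-parameter deformation of that operator, in a different normalization. In the Meixner type, the sum in \eqref{T} is a multiple of the Meixner polynomial $M_j(k;\beta,1/R)$. The commuting matrix is then the one given by Perline's construction \cite{P}, or by the algebraic Heun operator of \cite{GVZ}, at a parameter outside the range of orthogonality. For $S=1$, the semi-infinite matrices from \eqref{family} are weighted Hankel matrices, and \v Stampach and \v S\v tov\'\i\v cek \cite{SS1} diagonalized those with $R>1$ by means of a commuting Jacobi matrix.

The earlier converse results that we know of concern a fixed small bandwidth. Examples are Gr\"unbaum's description of Toeplitz matrices commuting with tridiagonal ones \cite{G}, the determination of Hankel matrices commuting with Jacobi matrices from the Askey scheme \cite{SS2}, and the recent proof that bandwidth two is minimal, among commuting matrices with simple spectrum, in a class of time and band limiting problems \cite{TdS}. We are not aware of an earlier lower bound growing with $N$ for Gram matrices of a bispectral function.

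The proof starts from a finite version of the description of the Fourier algebra in \cite{CZ}. A matrix of bandwidth $w$ commuting with $T_N$ comes from a differential operator of order at most $3w$, whatever the weights. Under the hypotheses that we need to refute, the cutoff at $N$ forces the order to be at least $2w$. Two inversion symmetries of the leading coefficient then leave only the orders $2w$ and $3w$, which correspond to the two exceptional types.

\smallskip\noindent
{\bf Notation.} The following conventions are used throughout.
\begin{itemize}
\item Indices start at $0$. The bandwidth of $A$ is the least $w$ such that $A_{jk}=0$ for $|j-k|>w$.
\item $\Psi$ is the matrix $\big[\binom jk\big]$, and $V_N$ is the space of real polynomials in $z$ of degree less than $N$. We write $\partial=d/dz$.
\item $(a)_k=a(a+1)\cdots(a+k-1)$ and $\rho^{[k]}(n)=\rho(n)\rho(n+1)\cdots\rho(n+k-1)$.
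\item $[z^m]b$ is the coefficient of $z^m$ in $b$.
\end{itemize}

\section{Finite sections and Fourier algebras}
\subsection{Two inner products}
Define inner products on $\mathbb R[z]$ by
\[
\langle z^j,z^k\rangle_0=u_j\delta_{jk},\qquad
\langle (z-1)^j,(z-1)^k\rangle_1=v_j\delta_{jk}.
\]
Since $z^j=\sum_i\binom ji(z-1)^i$, the matrix $T$ is the Gram matrix of $\langle\,,\rangle_1$ in the basis $z^j/\sqrt{u_j}$, which is orthonormal for $\langle\,,\rangle_0$.

\begin{lemma}\label{l:inner}
We have $w(N)\geq1$, and $w(N)$ is the least $w$ for which some nonscalar operator on $V_N$ is symmetric for both inner products and raises degrees by at most $w$. Such an operator has bandwidth at most $w$ in both of the bases $z^n$ and $(z-1)^n$.
\end{lemma}
\begin{proof}
By Pascal's rule, $\Psi_N$ is a product of nonnegative bidiagonal matrices. Hence all minors of $T_N$ are nonnegative. Also $T_N$ is invertible and has positive entries. A matrix with these three properties is oscillatory and has simple spectrum \cite[Chapter II]{GK}. Therefore every matrix commuting with $T_N$ is a polynomial in $T_N$, and so is symmetric. By taking real and imaginary parts we may restrict to real matrices. A diagonal matrix commuting with $T_N$ is scalar, because no entry of $T_N$ vanishes.

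A real symmetric matrix $A$ commutes with $T_N$ exactly when $T_NA$ is symmetric. This says that the operator with matrix $A$ in the basis $z^j/\sqrt{u_j}$ is symmetric for $\langle\,,\rangle_1$ as well as for $\langle\,,\rangle_0$. In either basis, the condition on degrees is one half of the band condition, and symmetry supplies the other half.
\end{proof}

The substitution $z\mapsto1-z$ interchanges the roles of $u$ and $v$. We refer to this as \vocab{duality}.

\subsection{Fourier operators}
\begin{definition}
A \vocab{Fourier operator of width at most $w$} is a differential operator $B=\sum_jb_j(z)\partial^j$, with $b_j\in\mathbb R[z]$, that has bandwidth at most $w$ in both bases $z^n$ and $(z-1)^n$ of $\mathbb R[z]$.
\end{definition}

\begin{lemma}\label{l:finite}
A differential operator $\sum_jb_j\partial^j$ with $b_j\in\mathbb R[z]$ is a Fourier operator of width at most $w$ if and only if
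\begin{equation}\label{coeff}
\deg b_j\leq j+w\ \text{ for all } j,\qquad (z(z-1))^{j-w}\mid b_j\ \text{ for } j>w.
\end{equation}
Its order is then at most $3w$. Every operator on $V_N$ with bandwidth at most $w$ in both bases is the restriction of a Fourier operator of width at most $w$.
\end{lemma}
\begin{proof}
Condition \eqref{coeff} clearly implies the two band conditions. It also gives $b_j=0$ when $2(j-w)>j+w$, that is, when $j>3w$.

Conversely, apply $B=\sum_j b_j\partial^j$ to $(z-t)^j$, expanded in powers of $z-a$, and then put $t=z$. This gives
\[
j!\,b_j(z)=\sum_{i=0}^j\binom ji(a-z)^{j-i}\,B\big((z-a)^i\big).
\]
Taking $a=0$ and $a=1$, we see that the band conditions on $V_{j+1}$ imply \eqref{coeff} for $b_j$. Finally, any operator on $V_N$ can be written as $\sum_{j<N}b_j\partial^j$, by solving for $b_0,b_1,\dots$ from its values on $1,z,\dots$ in turn. This proves the last assertion.
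\end{proof}

For a Fourier operator $B$ of width at most $w$ and order $d$, write
\[
Bz^n=\sum_{|k|\leq w}p_k(n)z^{n+k},\qquad B(z-1)^n=\sum_{|k|\leq w}q_k(n)(z-1)^{n+k}.
\]
Here
\begin{equation}\label{pk}
p_k(n)=\sum_j\big([z^{j+k}]b_j\big)\,n(n-1)\cdots(n-j+1),
\end{equation}
and similarly for $q_k$, so these are polynomials of degree at most $d$. Duality replaces $p_k$ by $(-1)^kq_k$. We denote the leading coefficient $b_d$ by
\[
f(z)=\sum_{|k|\leq w}f_kz^{d+k}=\sum_{|k|\leq w}g_k(z-1)^{d+k},
\qquad f_k=[n^d]p_k,\quad g_k=[n^d]q_k.
\]
Comparing the two highest terms of $B(z-1)^n$ in the two bases gives
\begin{equation}\label{top}
q_w=p_w,\qquad q_{w-1}(n)-p_{w-1}(n)=(n+w)p_w(n)-n\,p_w(n-1).
\end{equation}

Put $p_k^*(n)=p_{-k}(n+k)$ and $q_k^*(n)=q_{-k}(n+k)$. Computing the coefficient of $(z-1)^m$ in $Bz^n$ in two ways gives
\begin{equation}\label{fourier}
\sum_kp_k(n)\binom{n+k}{m}=\sum_kq_k^*(m)\binom{n}{m+k}.
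\end{equation}
This is the relation that defines the Fourier algebra in \cite{CZ}.

Now let $w<N$ and suppose that $B$ preserves $V_N$. Then
\begin{equation}\label{div}
(n+1)_k\mid p_k^*,\,q_k^*\qquad\text{and}\qquad (n+1-N)_k\mid p_k,\,q_k\qquad(1\leq k\leq w).
\end{equation}
The first divisibility follows from \eqref{pk} and holds for every Fourier operator. The second expresses the invariance of $V_N$. The restriction of $B$ to $V_N$ is symmetric for both inner products if and only if
\begin{equation}\label{sym}
p_k(n)u_{n+k}=p_k^*(n)u_n,\qquad q_k(n)v_{n+k}=q_k^*(n)v_n
\end{equation}
whenever $n$ and $n+k$ lie in $\{0,\dots,N-1\}$.

By Lemmas \ref{l:inner} and \ref{l:finite}, for each $N\geq2$ we can fix a Fourier operator $B_N$ of width at most $w=w(N)$ that preserves $V_N$, satisfies \eqref{sym}, and has $p_w\neq0$.

\section{Matrices commuting with weighted Pascal matrices}
\subsection{The exceptional weights}
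For the Pascal type, put $\mu=(1-N)(N+\beta)$ and
\begin{equation}\label{JP}
\begin{split}
H(n)&=(n+1-N)(n+N+\beta)=n^2+(\beta+1)n+\mu,\\
J&=z^2(z-1)^2\partial^3+(\beta+2)z(z-1)(2z-1)\partial^2\\
&\qquad+\big((\beta+1)(\beta+2)z(z-1)+\mu(z^2-z+1)\big)\partial+\beta\mu z .
\end{split}
\end{equation}
For the Meixner type, put
\begin{equation}\label{JM}
\begin{split}
H(n)&=n+1-N,\\
J&=z(z-1)(z-R)\partial^2\\
&\qquad+\big((1-N)(2z-1)(z-R)+(N+\beta)z(z-1)\big)\partial+\beta(1-N)z .
\end{split}
\end{equation}
By \eqref{coeff}, both are Fourier operators of width at most $1$. For every real $\beta$, formula \eqref{pk} gives their off-diagonal coefficients as
\begin{equation}\label{Jentries}
\begin{gathered}
p_1=q_1=(n+\beta)H(n),\\
p_1^*=R(n+1)H(n),\qquad q_1^*=S(n+1)H(n).
\end{gathered}
\end{equation}
The diagonal coefficient $p_0$ has degree exactly $3$ in \eqref{JP} and exactly $2$ in \eqref{JM}.

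\begin{theorem}\label{t:exist}
If $(u,v)$ is exceptional, then the matrix of $J$ on $V_N$ in the basis $z^n/\sqrt{u_n}$ is a Jacobi matrix commuting with $T_N$.
\end{theorem}
\begin{proof}
Since $H(N-1)=0$, the operator $J$ preserves $V_N$. We have $u_{n+1}/u_n=R(n+1)/(n+\beta)$ and $v_{n+1}/v_n=S(n+1)/(n+\beta)$, so \eqref{Jentries} gives \eqref{sym}. The off-diagonal entries are nonzero because $H(n)\neq0$ for $0\leq n\leq N-2$.
\end{proof}

\subsection{Formally symmetric operators}
We next study what happens when the finitely many equations \eqref{sym} are replaced by identities in $n$. A \vocab{monic series} is a real formal series
\[
\tau(n)=n^{e}\big(1+\gamma n^{-1}+\gamma_2n^{-2}+\cdots\big),\qquad e\in\mathbb Q.
\]
Shifts of $n$ act on such series through the binomial expansion, and rational functions are identified with their expansions at infinity. Let
\[
\rho(n)=Rn^{e}(1+\gamma n^{-1}+\cdots),\qquad
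\sigma(n)=Sn^{e'}(1+\gamma' n^{-1}+\cdots),\qquad R,S>0,
\]
be positive multiples of monic series. A Fourier operator of width at most $w$ is \vocab{formally symmetric} for $(\rho,\sigma)$ if
\begin{equation}\label{formal}
p_k^*=\rho^{[k]}p_k,\qquad q_k^*=\sigma^{[k]}q_k\qquad(1\leq k\leq w).
\end{equation}

When $\rho$ tends to $1$, symmetry in the first basis has a consequence in the second.

\begin{lemma}\label{l:reflect}
Suppose \eqref{formal} holds with $e=0$ and $R=1$. Then the polynomial $Q(s)=q_w^*(s)/(s+1)_w$ satisfies $Q(s)=Q(\gamma-w-1-s)$.
\end{lemma}
\begin{proof}
Consider the difference operators
\begin{align*}
(L\xi)(n)&=\sum_kp_k(n)\xi(n+k),\\
(L^*\xi)(n)&=\sum_kp_k^*(n)\xi(n+k)=\sum_kp_k(n-k)\xi(n-k).
\end{align*}
With $D=d/dn$ and $a_j=\sum_kk^jp_k/j!$, Taylor's formula gives
\[
L=\sum_{j\geq0}a_jD^j,\qquad L^*=\sum_{j\geq0}(-D)^j\circ a_j .
\]
By \eqref{fourier}, $Ln^m=Q(m)n^{m+w}+(\text{lower terms})$ for every integer $m\geq0$. Induction on $j$ shows that $\deg a_j\leq w+j$. Let $\alpha_j=[n^{w+j}]a_j$. Only finitely many $\alpha_j$ are nonzero, and
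\[
Q(s)=\sum_j\alpha_j\,s(s-1)\cdots(s-j+1),
\]
since both sides are polynomials that agree on the nonnegative integers. Hence, for any real $s$ and any formal series $\xi=n^s(1+O(n^{-1}))$,
\begin{align*}
L\xi&=Q(s)n^{s+w}+\cdots,\\
L^*\xi&=\sum_j(-1)^j\alpha_j(s+w+1)_j\,n^{s+w}+\cdots=Q(-s-w-1)n^{s+w}+\cdots.
\end{align*}

The equation $U(n+1)=\rho(n)U(n)$ has a formal solution of the form $U=n^\gamma(1+O(n^{-1}))$, whose coefficients are found recursively. By \eqref{formal}, $p_k(n)U(n+k)=p_k^*(n)U(n)$ for $k\geq0$. Replacing $n$ by $n-k$ gives the same identity for $-k$. Thus $L(Un^s)=U\,L^*n^s$, and the coefficients of $n^{s+\gamma+w}$ give $Q(s+\gamma)=Q(-s-w-1)$.
\end{proof}

\begin{theorem}\label{t:formal}
Let $1\leq w<N$, and let $B$ be a Fourier operator of width at most $w$ with $p_w\neq0$. Suppose that $B$ is formally symmetric for $(\rho,\sigma)$, that $\gamma,\gamma'\leq N$, and that $(n+1-N)_w$ divides $p_w^*$ and $q_w^*$. Then $e=e'=0$, and for some $c\neq0$ one of the following holds.
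\begin{enumerate}
\item[(M)] $R+S=1$, $f=c\,(z(z-1)(z-R))^w$, and
\[
R^{-w}p_w^*=S^{-w}q_w^*=c\,(n+1)_w(n+1-N)_w .
\]
\item[(P)] $R=S=1$, $f=c\,(z(z-1))^{2w}$, and
\begin{align*}
p_w^*&=c\,(n+1)_w(n+1-N)_w(n+1+N-\gamma')_w,\\
q_w^*&=c\,(n+1)_w(n+1-N)_w(n+1+N-\gamma)_w .
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
The nonzero polynomials $p_w^*$ and $q_w^*$ are divisible by $(n+1)_w(n+1-N)_w$. Hence the order $d$ of $B$ satisfies $2w\leq d\leq3w$. By \eqref{coeff}, $\deg f\leq d+w$, and $f$ vanishes to order at least $d-w$ at $0$ and at $1$.

\emph{Step 1: $e=e'=0$.} Suppose $e<0$. Then $f_k=0$ for $k<0$, so $z^d(z-1)^{d-w}$ divides $f$, and therefore $d\leq2w$. This contradicts $2w\leq\deg p_w^*<\deg p_w\leq d$.

Suppose $e>0$. Then $f_k=0$ for $k>0$, so $\deg f\leq d$. This forces $d=2w$ and $f=cz^w(z-1)^w$. In particular $g_w=0\neq g_{-w}$, so $e'>0$ as well. All of $f_{-k},g_{-k}$ with $1\leq k\leq w$ are nonzero. By \eqref{formal},
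\[
\deg p_k=d-ke,\qquad \deg q_k=d-ke'\qquad(1\leq k\leq w),
\]
and the leading coefficients of $p_1$ and $q_1$ are $f_{-1}/R=-wc/R$ and $g_{-1}/S=wc/S$. These have opposite signs.

On the other hand, let $j$ be the largest index with $\deg b_j>j$. By \eqref{pk}, $j=\max_{k\geq1}\deg p_k$, and only $k=1$ attains this maximum. So $b_j$ has degree $j+1$ and the same leading coefficient as $p_1$. The same reasoning applies to $q_1$, which is a contradiction. Thus $e=0$, and $e'=0$ by duality.

\emph{Step 2: the case $R\neq1$ or $S\neq 1$.} Now \eqref{formal} gives $f_{-k}=R^kf_k$, so $z^{-d}f(z)$ is invariant under $z\mapsto R/z$. Hence $f$ vanishes to order at least $d-w$ at $R$. If $R\neq1$, then $3(d-w)\leq d+w$, so
\[
d=2w\quad\text{and}\quad f=c\,(z(z-1)(z-R))^w.
\]
Dually, if $S\neq1$, then $d=2w$ and $f=c\,(z(z-1)(z-1+S))^w$. If both $R\neq1$ and $S\neq1$, we conclude that $R=1-S$. The formulas in (M) follow from $d=2w$, $f_{-w}=cR^w$ and $g_{-w}=cS^w$.

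\emph{Step 3: the case $R=1$ or $S=1$.} By duality assume $R=1$. The polynomial $Q$ of Lemma \ref{l:reflect} vanishes at $N-w,\dots,N-1$. By that lemma it also vanishes at the negative numbers $\gamma-N-w,\dots,\gamma-N-1$. Thus $q_w^*$ is divisible by
\[
(n+1)_w(n+1-N)_w(n+1+N-\gamma)_w,
\]
and $d=3w$. Step 2 then shows that $S=1$, so the dual statement applies to $p_w^*$. Finally \eqref{coeff} gives $f=c\,(z(z-1))^{2w}$, so $f_{-w}=g_{-w}=c$ and (P) holds.
\end{proof}

\section{Proof of the Main Theorem}
The positive statement is Theorem \ref{t:exist}. Part (c) is Theorem \ref{t:c} below, and parts (a) and (b) follow from Theorem \ref{t:ab}.

\subsection{The three-parameter family}
\begin{theorem}\label{t:c}
If $(u,v)$ has the form \eqref{family} and is not exceptional, then $N\leq3w(N)+1$ for all $N\geq2$.
\end{theorem}
\begin{proof}
Suppose $N\geq3w+2$, where $w=w(N)$. By duality we may assume $R\neq1$. Let $d$ be the order of $B_N$, and put
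\[
\ell=N-d\geq2,\qquad \rho(n)=R\,\frac{n+1}{n+\beta},\qquad\sigma(n)=S\,\frac{n+1}{n+\beta}.
\]
For $k\geq 1$, the first equation in \eqref{sym} reads
\[
R^kp_k(n)=(n+\beta)_k\,\frac{p_k^*(n)}{(n+1)_k}\qquad(0\leq n<N-k).
\]
By \eqref{div}, both sides are polynomials of degree at most $d$. So this is an identity when $k<\ell$, and the same holds for $q_k$.

We claim that $\ell>w$. Suppose not. The Laurent polynomial $F(z)=\sum_kf_kz^k$ satisfies $f_{-k}=R^kf_k$ for $0\leq k<\ell$. It vanishes at $z=1$ to order at least
\[
d-w=N-\ell-w\geq t+\ell,\qquad\text{where } t=2(w-\ell+1).
\]
Apply to $F$ the operator
\[
E=\prod_{j=\ell}^w\big((z\partial)^2-j^2\big),
\]
which has order $t$. The result $EF$ involves only the powers $z^k$ with $|k|<\ell$, and it is invariant under $z\mapsto R/z$. It vanishes to order at least $\ell$ at $1$, and hence also at $R$. Since $z^{\ell-1}EF$ is a polynomial of degree at most $2\ell-2$, we get $EF=0$. This differential equation is regular at $z=1$, where $F$ vanishes to order at least $t$. So $F=0$, which is impossible.

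Thus $B_N$ is formally symmetric for $(\rho,\sigma)$, with $\gamma=\gamma'=1-\beta<N$. The functions $\rho^{[w]}$ and $\sigma^{[w]}$ have no poles in $[0,\infty)$. By \eqref{div}, $(n+1-N)_w$ therefore divides $p_w^*$ and $q_w^*$. Theorem \ref{t:formal} now says that $(u,v)$ is exceptional, a contradiction.
\end{proof}

\subsection{Arbitrary weights}
Call $N$ \vocab{narrow} if $w(N)\leq N/50$.

\begin{theorem}\label{t:ab}
The pair $(u,v)$ is exceptional under either of the following hypotheses.
\begin{enumerate}
\item[(i)] All sufficiently large $N$ are narrow.
\item[(ii)] Infinitely many $N$ are narrow, and $u_{n+1}/u_n$ and $v_{n+1}/v_n$ agree with rational functions for large $n$.
\end{enumerate}
\end{theorem}

We assume (i) or (ii) for the rest of this section. The symbols $w,d,f,p_k,q_k$ refer to $B_N$, where $N$ is narrow. We first recover from these operators a formal candidate for the ratio $u_{n+1}/u_n$, then identify the candidate, and finally compare it with the actual ratio.

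Let $A_N=\{k:p_k\neq0\}\cup\{0\}$. Since $N-w>3w$, equation \eqref{sym} shows that $p_k\neq0$ if and only if $p_k^*\neq0$. Hence $A_N=-A_N$, and $\pm w\in A_N$. For nonzero $k\in A_N$, let $r_k=p_k^*/p_k$.

\begin{lemma}\label{l:root}
There are a monic series $\tau$ and a constant $C$, both independent of $N$, with the following property. For every large narrow $N$ and every positive $k\in A_N$, the function $r_k$ has no zero or pole with $\operatorname{Re}n>C$, and $r_k=c_k\tau^{[k]}$ for a constant $c_k>0$, which may depend on $N$.
\end{lemma}
\begin{proof}
Let $r$ be a nonzero real rational function and $k\geq1$. Solving for one coefficient at a time, we find a unique monic series $\tau$ such that $r$ is a constant multiple of $\tau^{[k]}$. Call it the root of $(k,r)$. Two pairs $(k,r)$ and $(l,\tilde r)$ have the same root if and only if
\begin{equation}\label{compat}
r(n)\tilde r(n+k)=\tilde r(n)r(n+l).
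\end{equation}
Indeed, if $\eta$ is the quotient of the two roots, then \eqref{compat} says that $\eta^{[l]}$ is $k$-periodic. The only periodic monic series is $1$, and $\eta^{[l]}=1$ means $\eta=1$.

Assume (i). Let $\tilde p_l\neq0$, with $l\geq 1$, be a coefficient of $B_N$ or of $B_{N+1}$. By \eqref{sym},
\begin{align*}
p_k(n)\tilde p_l(n+k)\,u_{n+k+l}&=p_k^*(n)\tilde p_l^*(n+k)\,u_n,\\
\tilde p_l(n)p_k(n+l)\,u_{n+k+l}&=\tilde p_l^*(n)p_k^*(n+l)\,u_n
\end{align*}
for $0\leq n<N-k-l$. Put $W=(N+1)/50$. Eliminating $u$ gives a polynomial equation of degree at most $12W$ that holds at no fewer than $N-2W>12W$ points. It is therefore an identity, namely \eqref{compat} for $r_k$ and $\tilde p_l^*/\tilde p_l$. So all the pairs $(k,r_k)$, for all large $N$, have the same root $\tau$.

Assume (ii), and write $b(n)u_{n+1}=a(n)u_n$ for large $n$, with fixed nonzero polynomials $a$ and $b$. The same argument with $(l,\tilde p_l,\tilde p_l^*)=(1,b,a)$ shows that, for large narrow $N$, each $(k,r_k)$ has the same root $\tau$ as $(1,a/b)$.

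In either case fix one pair $(l,\tilde r)$ with root $\tau$, and let $C\geq 0$ bound the moduli of the zeros and poles of $\tilde r$. By \eqref{compat},
\[
r_k(n)/r_k(n+l)=\tilde r(n)/\tilde r(n+k).
\]
A zero or pole $n_1$ of $r_k$ with largest real part is a zero or pole of the left side. Hence $n_1$ or $n_1+k$ is a zero or pole of $\tilde r$, and $\operatorname{Re}n_1\leq C$. Finally, for large $N$ there is an integer $n$ with $C<n<N-k$ and $p_k(n)\neq0$. There $r_k(n)=u_{n+k}/u_n>0$. So $r_k$ is positive on $(C,\infty)$, and $c_k>0$.
\end{proof}

By duality, the $q_k$ give a monic series $\tau'$ with the same properties. Combining the lemma with \eqref{div}, we find that for large narrow $N$
\begin{equation}\label{far}
(n+1-N)_w\mid p_w^*,\,q_w^*,\qquad\text{and hence}\qquad d\geq2w .
\end{equation}
The constants $c_k$ are determined by a closed walk argument, as in Kolmogorov's criterion for reversibility.

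\begin{lemma}\label{l:const}
For every large narrow $N$ there are $R,S>0$ such that $B_N$ is formally symmetric for $(R\tau,S\tau')$.
\end{lemma}
\begin{proof}
Put $\tau^{[-k]}(n)=1/\tau^{[k]}(n-k)$, $c_{-k}=1/c_k$ and $c_0=1$. Then $r_k=c_k\tau^{[k]}$ for all nonzero $k\in A_N$. Let $R=c_w^{1/w}$ and $\varphi(k)=\log(c_k/R^k)$. The function $\varphi$ is odd on $A_N$ and vanishes at $0$ and $\pm w$. We must show that $\varphi=0$.

We claim that if $k_1,\dots,k_m\in A_N$ have sum zero and $m\leq15$, then $\sum_i\varphi(k_i)=0$. We may assume that no $k_i$ is zero. Order them so that the partial sums $s_0=0,s_1,\dots,s_m$ stay in $[-w,w]$, by always stepping in the direction of $0$ from a nonzero partial sum. We have the identity
\[
\prod_{i=1}^mr_{k_i}(n+s_{i-1})=\prod_{i=1}^mc_{k_i}.
\]
There are $N-2w\geq48w$ integers $n$ with $w\leq n<N-w$, and at most $45w$ of them are zeros of some $p_{k_i}(n+s_{i-1})$. At any other such $n$, the left side telescopes to $1$ by \eqref{sym}. This proves the claim.

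By \eqref{far}, $f$ has a zero of order at least $w$ at $z=1$. By Descartes' rule of signs it has at least $w+1$ nonzero coefficients, so $|A_N|\geq w+1$. The interval $[-w,w]$ contains three multiples of $w$ and two members of each other residue class. Hence the image $\bar A$ of $A_N$ in $\mathbb Z/w\mathbb Z$ has at least $w/2$ elements.

Suppose that $M=\max\varphi=\varphi(k)$ is positive. Then $|k|<w$. The sets $\bar A$, $\bar A+3k$ and $\bar A+6k$ cannot be pairwise disjoint. So
\[
ik+b-a-jw=0
\]
for some $i\in\{3,6\}$, some $a,b\in A_N$ and some integer $j$, and $|j|\leq7$. This relation has at most $6+2+7=15$ terms. The claim gives $iM=\varphi(a)-\varphi(b)\leq2M$, a contradiction. Thus $\varphi\leq0$, and $\varphi=0$ because $\varphi$ is odd. The constant $S$ is obtained by duality.
\end{proof}

For large narrow $N$, Theorem \ref{t:formal} now applies to $B_N$, because $\gamma$ and $\gamma'$ are coefficients of the fixed series $\tau$ and $\tau'$. Put $\beta=1-\gamma$. Let $H$ and $J$ be given by \eqref{JP} in case (P) and by \eqref{JM} in case (M).

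\begin{lemma}\label{l:tau}
We have $\tau=\tau'=(n+1)/(n+\beta)$. For large narrow $N$,
\begin{equation}\label{outer}
p_w=c\,(n+\beta)_wH^{[w]}(n),\qquad p_w^*=cR^w(n+1)_wH^{[w]}(n).
\end{equation}
\end{lemma}
\begin{proof}
In both cases of Theorem \ref{t:formal}, the formula for $f$ shows that $f_k\neq0$ and $g_k\neq0$ for all $|k|\leq w$. In particular $p_1$ and $q_1$ are nonzero, so $\tau$ and $\tau'$ are rational functions. Enlarge $C$ so that it bounds $|\gamma|$, $|\gamma'|$ and the moduli of the zeros and poles of $\tau$ and $\tau'$.

Since $p_w=q_w$, we have
\[
(\tau/\tau')^{[w]}=\frac{R^{-w}p_w^*}{S^{-w}q_w^*}.
\]
In case (M) the right side is $1$. In case (P) its zeros and poles have modulus at least $N-C$, while those of the left side have modulus at most $w+C$. So for large $N$ it is again $1$. Hence $\tau=\tau'$ and $\gamma=\gamma'$, and the formula for $p_w^*$ follows.

Put $\theta(n)=(n+1)/\tau(n)=n+\beta+O(n^{-1})$. Then $p_w=c\,\theta^{[w]}H^{[w]}$. By \eqref{div} and \eqref{formal}, both $p_{w-1}$ and $q_{w-1}$ are polynomial multiples of $\theta^{[w-1]}$. Divide the second identity in \eqref{top} by $c\,\theta^{[w-1]}(n)$ and set $\kappa(n)=n\,\theta(n-1)$. We find that
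\[
\kappa(n+w)H^{[w]}(n)-\kappa(n)H^{[w]}(n-1)
\]
is a polynomial. For large $N$, the polynomial $H^{[w]}$ has no zero of modulus at most $C+2$. A pole of $\kappa$ with largest real part would therefore be a pole of this expression. So $\kappa$ is a polynomial.

It remains to show that $\kappa(0)=0$. We have
\[
c\,\kappa(n+1)\cdots\kappa(n+w)\,H^{[w]}(n)=(n+1)_w\,p_w(n).
\]
Setting $n=-1$ gives $\kappa(0)\cdots\kappa(w-1)=0$. Setting $n=0$ gives $\kappa(1)\cdots\kappa(w)\neq0$, because $p_w(0)u_w=p_w^*(0)u_0\neq0$. Hence $\kappa(0)=0$. So $\theta$ is a polynomial, and $\theta=n+\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:ab}]
Let $N$ be large and narrow. Then $H(n)\neq0$ for $0\leq n\leq N-2$. By \eqref{outer} and \eqref{sym}, neither $p_w^*$ nor $p_w$ vanishes at an integer $n$ with $0\leq n<N-w$. In particular $n+\beta\neq0$ for $0\leq n\leq N-2$. Put
\[
\hat u_n=\frac{u_n(\beta)_n}{R^n\,n!}\qquad(0\leq n<N).
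\]
By Lemmas \ref{l:const} and \ref{l:tau}, equation \eqref{sym} becomes
\begin{equation}\label{hat}
p_k(n)(\hat u_{n+k}-\hat u_n)=0\qquad(1\leq k\leq w,\ \ 0\leq n<N-k).
\end{equation}
Taking $k=w$ shows that $\hat u$ has period $w$. We claim that $\hat u$ is constant, and for this we may assume $w\geq2$.

By \eqref{Jentries}, $J$ is formally symmetric for $(R\tau,S\tau)$. This property passes to powers of $J$, since it amounts to symmetry, at all large indices, for weights whose successive ratios are $R\tau$ and $S\tau$. By \eqref{outer}, the difference $B_N-cJ^w$ is therefore a formally symmetric Fourier operator of width at most $w-1$. It preserves $V_N$. If its coefficient $p_{w-1}$ is nonzero, then Theorem \ref{t:formal} applies to it with $w-1$ in place of $w$, the divisibility hypothesis following from \eqref{div} as before. So in every case this coefficient equals $c'(n+\beta)_{w-1}H^{[w-1]}(n)$ for some constant $c'$.

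Let $h$ be the diagonal coefficient $p_0$ of $J$. Adding back $cJ^w$, we obtain for $B_N$ the formula
\[
p_{w-1}(n)=(n+\beta)_{w-1}H^{[w-1]}(n)\Big(c'+c\sum_{i=0}^{w-1}h(n+i)\Big).
\]
The last factor has degree $2$ or $3$. So $p_{w-1}$ vanishes at no more than three of the integers $0,\dots,N-w$, and every residue class modulo $w$ contains one of these integers with $p_{w-1}(n)\neq0$. By \eqref{hat} with $k=w-1$, the periodic sequence $\hat u$ takes the same value on consecutive residue classes. This proves the claim.

Thus $u_n=u_0R^nn!/(\beta)_n$ for $n<N$, and dually $v_n=v_0S^nn!/(\beta)_n$ for $n<N$. The number $\beta$ does not depend on $N$. From $R=\beta u_1/u_0$ and $S=\beta v_1/v_0$ we see that $\beta>0$ and that $R$ and $S$ do not depend on $N$ either. Since $N$ can be taken arbitrarily large, $(u,v)$ has the form \eqref{family}. By Theorem \ref{t:formal}, $R=S=1$ or $R+S=1$.
\end{proof}

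\section{Examples}
The failure of the commuting property within the family \eqref{family} is caused by truncation. For all $R,S,\beta>0$, the Fourier operator
\[
\big(z^2-(1+R-S)z+R\big)\partial+\beta z
\]
has $p_1=q_1=n+\beta$, $p_1^*=R(n+1)$ and $q_1^*=S(n+1)$. It is therefore symmetric for both inner products on $\mathbb R[z]$, and it gives a Jacobi matrix commuting with the semi-infinite matrix $T$. This extends the matrix $J$ of \cite{CZ} and the Jacobi matrix used for $S=1$ in \cite{SS1}.

\begin{example}
Take $\beta=1$. The Delannoy matrix, with entries $\sum_i2^i\binom ji\binom ki$, has $R=1$ and $S=2$. The rescaled Pascal matrix, with entries $a^{j+k}\binom{j+k}{j}$ for $a>0$ and $a\neq1$, has $R=a^{-2}$ and $S=1$. Each commutes with a semi-infinite Jacobi matrix, yet $w(N)\geq(N-1)/3$ for all $N\geq 2$.
\end{example}

\begin{example}
The matrix with entries $\binom{j+k}{j}+\varepsilon$, where $\varepsilon>0$, is obtained from the Pascal matrix by changing the single weight $v_0$. By part (b), $w(N)>N/50$ for all large $N$.
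\end{example}

\begin{example}
For $a>0$, let $\Psi^a$ be the matrix with entries $a^{j-k}\binom jk$. Then $\Psi^a(\Psi^a)^\intercal$ has $\beta=1$ and $R=S=a^{-2}$, so it is exceptional exactly when $a=1$ or $a=\sqrt2$. For every other $a$, no section of size $N\geq5$ commutes with a nonscalar tridiagonal matrix. The size $5$ cannot be lowered. For $a=2$, direct multiplication shows that
\[
T_4=\begin{bmatrix}1&2&4&8\\2&5&12&28\\4&12&33&86\\8&28&86&245\end{bmatrix}
\quad\text{commutes with}\quad
\begin{bmatrix}0&35&0&0\\35&-6&38&0\\0&38&36&25\\0&0&25&110\end{bmatrix}.
\]
So equality holds in part (c) for these weights at $N=4$.
\end{example}

\end{document}
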